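# A Coupling Proof of Primal Recovery for Smoothed Lagrangian Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Savchynskyy, Schmidt, Kappes and Schnörr showed that Nesterov's scheme, applied to the smoothed dual of the MAP labeling relaxation, yields node marginals from which a nearly optimal primal point can be recovered. We derive their theorem from one inequality, which bounds the duality gap at every dual point, whether or not it is near an optimum. The proof draws a labeling from each subproblem and changes a few labels at random so that the marginals agree. It needs neither strong duality nor conjugate functions nor the stability of any auxiliary optimization problem. The resulting primal points are exactly feasible, and all constants in the inequality are explicit.

## 1. Introduction

**Problem** Each node $v$ of a finite graph $\mathcal G=(\mathcal V,\mathcal E)$ carries a finite label set $\mathcal X_v$, and labelings are elements of $\mathcal X=\prod_v\mathcal X_v$. Given real potentials $\theta$, MAP labeling asks for a minimizer of $\sum_v\theta_v(x_v)+\sum_{uv}\theta_{uv}(x_u,x_v)$. Its standard relaxation is

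$$P^*=\min_{\mu\in\mathcal L}P(\mu),\qquad P(\mu)=\sum_{w\in\mathcal V\cup\mathcal E}\langle\theta_w,\mu_w\rangle .$$

A point of the *local polytope* $\mathcal L$ consists of probability distributions $\mu_v$ on $\mathcal X_v$ and $\mu_{uv}$ on $\mathcal X_u\times\mathcal X_v$ such that $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$. A dual method can stop with a certificate of accuracy once it has found a good point of $\mathcal L$.

**Background and Motivation** The result we reprove is Theorem 2 of Savchynskyy et al. [9]. The original proof builds infeasible points and shows, through auxiliary quadratic programs, that they approach $\mathcal L$. It then controls their cost using the conjugate representation of the smoothed dual and strong duality. This step also needs the inner product of the iterate and its gradient to vanish, which calls for a bound on the iterates. A further argument, on the continuity of transportation problems, leads to feasible points [9, Lemma 4].

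Savchynskyy and Schmidt [11] later made that last argument quantitative. The duality gap at an exact maximizer of the smoothed dual is bounded in [10, Theorem 2]. For the decomposition into single nodes and factors, Meshi et al. [6] bounded the regularized primal error by the size of the dual gradient.

The closest work is that of Lee et al. [4], who bound the unregularized error for the node and edge decomposition by gradient norms and an entropy term. They use the rounding algorithm of Altschuler et al. [1] twice, once onto $\mathcal L$ and once onto an auxiliary polytope with shifted constraints.

**Contribution** We prove two statements:

(i) a bound on the duality gap that holds at every dual point (Theorem 1);

(ii) as an immediate consequence, the theorem of [9], together with the validity of the stopping criterion built on it (Theorem 2).

Two features make the proof shorter than those above.

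(a) A single coupling produces a feasible point with exactly the prescribed node marginals. There is no projection to analyse, no second polytope and no optimal solution to perturb.

(b) The cost of this coupling depends on the multipliers, but they are bounded by the very gap being estimated. Their contribution can therefore be moved to the left-hand side.

The ingredients are classical. The coupling is Doeblin's maximal coupling [5]. Sampling along a forest and the entropy estimate are standard [12], and the latter is also used in [9]. Bounding multipliers by evaluating the Lagrangian at a well-chosen point is the usual Slater-type argument (see [7]), and oscillation bounds for dual variables play a similar role in optimal transport [3]. Our contribution is their combination.

Convergence of the dual iteration is a separate matter, for which [9] refers to Nesterov [8]. We include the standard potential-function proof (cf. [2]) to stay self-contained. The listing in [9] differs from Nesterov's scheme in one index, and Remark 1 states what we prove for each version.

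## 2. Description of the Algorithm

**Decomposition and Relaxation** As in [9], let $\mathcal E$ be the disjoint union of two forests $\mathcal E^1,\mathcal E^2$. For multipliers $\lambda=(\lambda_v\colon\mathcal X_v\to\mathbb R)_{v\in\mathcal V}$ put

$$E^i_\lambda(x)=\sum_{v\in\mathcal V}\Big(\tfrac12\theta_v(x_v)\pm\lambda_v(x_v)\Big)+\sum_{uv\in\mathcal E^i}\theta_{uv}(x_u,x_v),$$

with the plus sign for $i=1$ and the minus sign for $i=2$. The dual objective is $U=U^1+U^2$, where $U^i(\lambda)=\min_xE^i_\lambda(x)$. Writing $\operatorname{osc}h=\max h-\min h$, we set

$$\Theta=\sum_{w\in\mathcal V\cup\mathcal E}\operatorname{osc}\theta_w,\qquad \Lambda(\lambda)=\sum_{v\in\mathcal V}\operatorname{osc}\lambda_v .$$

Suppose two random labelings $Y^1,Y^2$ have the same node marginals. These marginals, together with the edge marginals of $Y^i$ on $\mathcal E^i$, form a point $\nu\in\mathcal L$. The multipliers cancel in expectation, so

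$$P(\nu)=\mathbb E\big[E^1_\lambda(Y^1)+E^2_\lambda(Y^2)\big]\quad\text{for every }\lambda. \tag{1}$$

**Lemma 1** *For every $\lambda$ we have $U(\lambda)\le P^*$ and*

$$\Lambda(\lambda)\le\Theta+P^*-U(\lambda). \tag{2}$$

**Problem Smoothing** For $\rho>0$ the smoothed dual is $\hat U_\rho=\hat U^1_\rho+\hat U^2_\rho$, where

$$\hat U^i_\rho(\lambda)=-\rho\log\sum_{x\in\mathcal X}e^{-E^i_\lambda(x)/\rho}\;\le\;U^i(\lambda).$$

Let $m^i_v=m^i_v(\lambda)$ be the node marginals of the Gibbs distribution

$$p^i(x)=\exp\big((\hat U^i_\rho(\lambda)-E^i_\lambda(x))/\rho\big). \tag{3}$$

These are the vectors $D\hat U^i_\rho(\lambda)_v$ of [9]. Differentiation gives

$$\nabla\hat U_\rho(\lambda)_v=m^1_v-m^2_v. \tag{4}$$

The second derivative of $\hat U^i_\rho$ in a direction $h$ is $-\rho^{-1}\operatorname{Var}_{p^i}\big(\sum_vh_v(x_v)\big)$. By the Cauchy–Schwarz inequality this variance is at most $|\mathcal V|\,\|h\|^2$, where $\|\cdot\|$ is the Euclidean norm. Hence $\hat U_\rho$ is concave, its gradient is Lipschitz with constant $L=2|\mathcal V|/\rho$, and Taylor's formula yields

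$$\hat U_\rho(\lambda+g/L)\ge\hat U_\rho(\lambda)+\|g\|^2/(2L)\quad\text{for }g=\nabla\hat U_\rho(\lambda). \tag{5}$$

Since $\hat U_\rho\le P^*$, this shows that the gradient tends to zero along every maximizing sequence.

**First-Order Iterative Optimization** The smoothed dual is maximized as follows.

**Algorithm 1** *(Scheme 2.2.6 of [8] with the step-size test of [9]) Start from any $z^0=y^{-1}$ and from $\gamma_0=L$. In iteration $t\ge0$, a number $\omega_t\in(0,L]$ determines $\alpha_t\in(0,1)$ and the new iterates through*

$$\gamma_{t+1}=(1-\alpha_t)\gamma_t=\omega_t\alpha_t^2,\qquad \lambda^t=\alpha_tz^t+(1-\alpha_t)y^{t-1},$$

$$g^t=\nabla\hat U_\rho(\lambda^t),\qquad y^t=\lambda^t+\frac{g^t}{\omega_t},\qquad z^{t+1}=z^t+\frac{\alpha_t}{\gamma_{t+1}}\,g^t .$$

*The number $\omega_t$ may be chosen by any rule that ensures*

$$\hat U_\rho(y^t)\ge\hat U_\rho(\lambda^t)+\|g^t\|^2/(2\omega_t). \tag{6}$$

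By (5), the choice $\omega_t=L$ is always allowed.

**Lemma 2** *The iterates of Algorithm 1 satisfy $\nabla\hat U_\rho(\lambda^t)\to0$.*

**Remark 1** The listing in [9] forms $\lambda^t$ with $\alpha_{t-1}$ in place of $\alpha_t$. Its convergence is stated there without proof, as a modification of a theorem of [8] that concerns $\alpha_t$. We have therefore used Nesterov's index. Lemma 2 also holds with the shifted index when $\omega_t\equiv L$ (Section 5.5). For the shifted index combined with adaptive $\omega_t$, we do not prove that the dual iteration converges. Theorem 2 covers that variant under the premise that the proof in [9] also takes as given, namely that the gradients vanish.

## 3. Stopping Criterion

Following [9], let $\mu=\mu(\lambda)$ be a cheapest point of $\mathcal L$ with the node marginals

$$\mu_v=\tfrac12(m^1_v+m^2_v),\qquad v\in\mathcal V. \tag{7}$$

It is computed by solving one transportation problem per edge. We measure the disagreement of the two subproblems by

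$$\eta=\max_{v\in\mathcal V}\tfrac12\|m^1_v-m^2_v\|_1 .$$

Gibbs marginals are strictly positive, so $\eta<1$.

**Theorem 1** *For every $\rho>0$ and every $\lambda$,*

$$0\le P(\mu)-P^*\le P(\mu)-U(\lambda)\le\frac{2\rho\log|\mathcal X|+2\eta\,\Theta}{1-\eta}. \tag{8}$$

The case $\eta=0$ is the bound of [10, Theorem 2]. Letting $\eta$ tend to zero gives the main result.

**Theorem 2** *(Theorem 2 of [9]) Let $\delta>0$, and take any $\rho>0$ with $2\rho\log|\mathcal X|<\delta$. Let $\lambda^t$ be computed by Algorithm 1, or be any other sequence with $\nabla\hat U_\rho(\lambda^t)\to0$. Then there are nonnegative vectors $\tilde\mu^t$ with node components $\frac12\big(m^1_v(\lambda^t)+m^2_v(\lambda^t)\big)$, and an index $t^*$, such that for all $t>t^*$*

$$|P(\tilde\mu^t)-P^*|<\delta\qquad\text{and}\qquad\min_{\nu\in\mathcal L}\|\tilde\mu^t-\nu\|<\delta. \tag{9}$$

*One may take the feasible points $\tilde\mu^t=\mu(\lambda^t)$. They also pass the stopping test $P(\mu(\lambda^t))-U(\lambda^t)<\delta$ for all $t>t^*$.*

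## 4. Conclusion

Primal recovery from the smoothed dual reduces to inequality (8), whose proof involves neither an algorithm nor a limit. Its constants do not depend on $\rho$ or $\lambda$. The duality gap therefore closes under any method that drives both $\rho$ and $\eta$ to zero, including methods that change the smoothing as they run.

## 5. Proofs

### 5.1. Proof of Lemma 1

Given $\nu\in\mathcal L$, root each tree of $(\mathcal V,\mathcal E^i)$. Label each root $r$ according to $\nu_r$, and each child $v$ of a node $u$ with label $a$ according to $\nu_{uv}(a,\cdot)/\nu_u(a)$. By induction from the roots, the resulting labeling $Y^i$ has marginals $\nu_w$ for all $w\in\mathcal V\cup\mathcal E^i$. Now (1) gives $P(\nu)\ge U(\lambda)$, so $P^*\ge U(\lambda)$.

For (2), let $x^1_v$ minimize $\lambda_v$ and let $x^2_v$ maximize it. Since $P^*\ge\sum_w\min\theta_w$,

$$U(\lambda)\le E^1_\lambda(x^1)+E^2_\lambda(x^2)\le\sum_w\max\theta_w-\Lambda(\lambda)\le P^*+\Theta-\Lambda(\lambda).\qquad\blacksquare$$

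### 5.2. Proof of Lemma 2

Adding a constant to some $\lambda_v$ does not change $\hat U_\rho$. On the closed set where $\min\lambda_v=0$ for all $v$, inequality (2) gives $\hat U_\rho(\lambda)\le P^*+\Theta-\|\lambda\|_\infty$. Hence $\hat U_\rho$ has a maximizer $\lambda^*$. Put

$$f=\hat U_\rho(\lambda^*)-\hat U_\rho\ge0,\qquad D_t=\tfrac12\|z^t-\lambda^*\|^2,\qquad A_t=1/\gamma_t,\qquad a_t=\alpha_tA_{t+1}.$$

The updates become $A_{t+1}=A_t+a_t=\omega_ta_t^2$, $\;z^{t+1}=z^t+a_tg^t$ and

$$a_t(z^t-\lambda^*)=a_t(\lambda^t-\lambda^*)+A_t(\lambda^t-y^{t-1}). \tag{10}$$

By concavity, $\langle g^t,\lambda^t-y\rangle\le f(y)-f(\lambda^t)$ for every $y$. Together with (10) and (6), this yields

$$\begin{aligned}D_{t+1}-D_t&=a_t\langle g^t,z^t-\lambda^*\rangle+\tfrac12a_t^2\|g^t\|^2\\&\le A_tf(y^{t-1})-A_{t+1}f(\lambda^t)+A_{t+1}\big(f(\lambda^t)-f(y^t)\big).\end{aligned}$$

Thus $D_t+A_tf(y^{t-1})$ never increases. So $z^t$ is bounded, and so is $a_tg^t=z^{t+1}-z^t$. Finally, $a_t\ge\sqrt{A_{t+1}/L}\ge1/L$ shows first that $A_t\to\infty$ and then that $a_t\to\infty$. Hence $g^t\to0$. $\blacksquare$

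### 5.3. Proof of Theorem 1

The first two inequalities in (8) hold because $\mu\in\mathcal L$ and $U(\lambda)\le P^*$. For the third, we i) sample two labelings, ii) make their marginals agree, and iii) bound the cost of doing so.

**Sampling** Draw $X^i$ from $p^i$. By (3), and because a distribution on $\mathcal X$ has entropy at most $\log|\mathcal X|$,

$$\mathbb E\,E^i_\lambda(X^i)=\hat U^i_\rho(\lambda)-\rho\,\mathbb E\log p^i(X^i)\le U^i(\lambda)+\rho\log|\mathcal X|. \tag{11}$$

**Relabeling** Obtain $Y^i$ from $X^i$ node by node. If $X^i_v=a$, keep this label with probability $\min\{1,\mu_v(a)/m^i_v(a)\}$. Otherwise redraw it with probabilities proportional to the positive part $(\mu_v-m^i_v)_+$. By (7), node $v$ is redrawn with probability

$$\sum_a(m^i_v-\mu_v)_+(a)=\sum_a(\mu_v-m^i_v)_+(a)=\tfrac14\|m^1_v-m^2_v\|_1\le\eta/2 .$$

The law of $Y^i_v$ is therefore $\min\{m^i_v,\mu_v\}+(\mu_v-m^i_v)_+=\mu_v$. So $Y^1$ and $Y^2$ define a point $\nu\in\mathcal L$ with node marginals (7), and $P(\mu)\le P(\nu)$.

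**Bounding the gap** Let $\Gamma=P(\nu)-U(\lambda)$, and compare $\sum_iE^i_\lambda(Y^i)$ with $\sum_iE^i_\lambda(X^i)$.

- A node $v$ contributes two terms. Each changes with probability at most $\eta/2$, and by at most $\frac12\operatorname{osc}\theta_v+\operatorname{osc}\lambda_v$.
- An edge $uv$ contributes one term. It changes with probability at most $\eta$, and by at most $\operatorname{osc}\theta_{uv}$.

The expected total change is thus at most $\eta(\Theta+\Lambda(\lambda))$. Moreover, $\Lambda(\lambda)\le\Theta+\Gamma$ by (2) and $P^*\le P(\nu)$. With (1) and (11) we obtain

$$\Gamma\le2\rho\log|\mathcal X|+\eta\big(\Theta+\Lambda(\lambda)\big)\le2\rho\log|\mathcal X|+\eta\,(2\Theta+\Gamma).$$

Solving for $\Gamma$ proves (8) for $\nu$, and hence for $\mu$. $\blacksquare$

### 5.4. Proof of Theorem 2

The gradients tend to zero, by Lemma 2 or by hypothesis, so $\eta\to0$ by (4). The right-hand side of (8) then tends to $2\rho\log|\mathcal X|<\delta$. The points $\mu(\lambda^t)$ have the required node components and lie in $\mathcal L$, so all claims follow. $\blacksquare$

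**Remark 2** The particular vectors $\tilde\mu^t$ used in the proof in [9] also satisfy (9). Their edge components are the edge marginals of $X^i$ rather than those of $Y^i$. They therefore differ from $\nu$ by at most $\eta$ in each coordinate and by at most $\eta\Theta$ in cost, and $\nu$ obeys (8).

### 5.5. Proof of the Fixed-Step Claim in Remark 1

This subsection is not used above. Let $\omega_t\equiv L$ and $\lambda^t=\alpha_{t-1}z^t+(1-\alpha_{t-1})y^{t-1}$ for $t\ge1$. Keep the notation of Section 5.2 and put $r_t=a_t/a_{t-1}$. The numbers $a_t=\sqrt{A_{t+1}/L}$ increase and $r_t^{-2}=1-1/(La_t)$, so $r_t$ decreases and exceeds $1$. Identity (10) now holds with $r_tA_{t-1}$ in place of $A_t$, and $a_t+r_tA_{t-1}=r_tA_t$.

A convex function $f$ with $L$-Lipschitz gradient satisfies [8, Theorem 2.1.5]

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\|\nabla f(x)-\nabla f(y)\|^2/(2L).$$

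Taking $x=\lambda^t$ and $y=\lambda^*$ gives $\langle g^t,\lambda^t-\lambda^*\rangle\le-f(\lambda^t)-\|g^t\|^2/(2L)$. Using $La_t^2-a_t=A_t$ and then (6), we get for $t\ge2$

$$\begin{aligned}D_{t+1}-D_t&\le r_tA_{t-1}f(y^{t-1})-r_tA_tf(\lambda^t)+A_t\|g^t\|^2/(2L)\\&\le r_{t-1}A_{t-1}f(y^{t-1})-r_tA_tf(y^t).\end{aligned}$$

The right-hand side telescopes, so $z^t$ is bounded, and $g^t\to0$ follows as in Section 5.2. $\blacksquare$
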